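\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\zeroset}{\mathcal{C}_0}
\newcommand{\largeset}{\mathcal{C}_L}
\newcommand{\smallset}{\mathcal{C}_S}

\begin{document}
\title{Steady State Analysis of the $l_0$-RLS Adaptive Filter from One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Das, Mukhopadhyay and Chakraborty for the steady state mean square deviation of the $l_0$-RLS adaptive filter. Once its bias is subtracted, every tap obeys the same scalar recursion. Averaging this recursion gives the mean (Theorem 1), and squaring it gives the mean square deviation (Theorem 2).
\end{abstract}
{\bf Index terms}--Sparse System Identification, $l_0$-RLS, Mean Square Deviation, Contraction.

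\section{Introduction}
A sparse system is easier to identify if the adaptive filter pulls its small taps towards zero. The $l_0$-LMS algorithm \cite{Gu} derives such a pull from a continuous substitute for the number of nonzero taps, and the $l_0$-RLS algorithm \cite{Tanc} does the same for recursive least squares. In \cite{Su}, $l_0$-LMS was analyzed by sorting the taps into large, small and zero ones and making a Gaussian assumption. This method was carried over to $l_0$-RLS in \cite{MDC} and in \cite{DMC}, whose main result is a closed form for the steady state mean square deviation (MSD). Both papers derive a recursion for the correlation matrix of the weight error, and then evaluate two moments of the attraction term for each of the three classes. The later transient analysis of $l_1$-RLS in \cite{Gao} also goes through the correlation matrix.

In this paper, the formula of \cite{DMC} is proved in the same model by subtracting the bias \emph{before} squaring. The three classes then become three parameter choices in one recursion, which is squared once. The correlation matrix, the class-by-class moment calculations and Price's theorem are no longer needed. The argument also supplies two steps that \cite{DMC} assumes: the mean of a zero tap tends exactly to zero, and its mean square has a limit. For the second step we complete a square, which shows that the root mean square error evolves by a contraction. The model, the tap classes and the reduction of the update to \eqref{eq:tap} below are taken from \cite{Su} and \cite{DMC}. The idea that a zero tap is unbiased because the attraction opposes its sign is indicated for $l_0$-LMS in \cite[Sec.~4.1]{Su}. Scalar recursions with sign feedback are also familiar from delta modulation \cite{Koski}.

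\section{Review of the $l_0$-RLS Algorithm}
An unknown vector ${\bf w}_0\in\mathbb{R}^N$ is observed through $d(n)={\bf x}^T(n){\bf w}_0+v(n)$, where ${\bf x}(n)=[x(n),\ldots,x(n-N+1)]^T$ is the input and $v(n)$ is noise. Fix a forgetting factor $0<\lambda<1$, a penalty weight $\gamma\ge0$ and a parameter $\alpha>0$, and put $\beta=\gamma(1-\lambda)$. The algorithm of \cite{Tanc} is
\begin{equation}\label{eq:update}
{\bf w}(n)={\bf w}(n-1)+{\bf k}(n)\big[d(n)-{\bf x}^T(n){\bf w}(n-1)\big]+\beta{\bf P}(n)g({\bf w}(n-1)),
\end{equation}
where ${\bf P}(-1)$ is a positive multiple of ${\bf I}$,
\begin{equation}\label{eq:gain}
{\bf k}(n)=\frac{{\bf P}(n-1){\bf x}(n)}{\lambda+{\bf x}^T(n){\bf P}(n-1){\bf x}(n)},\qquad
{\bf P}(n)=\frac1\lambda\big[{\bf I}-{\bf k}(n){\bf x}^T(n)\big]{\bf P}(n-1),
\end{equation}
and $g$ acts on each entry by
\[
g(t)=\begin{cases}\alpha^2t-\alpha\sgn t,&|t|\le1/\alpha,\\ 0,&|t|>1/\alpha.\end{cases}
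\]
We write $\tilde{\bf w}(n)={\bf w}(n)-{\bf w}_0$. An index $k$ belongs to $\zeroset$, $\smallset$ or $\largeset$ according as $w_{0,k}=0$, $0<|w_{0,k}|\le1/\alpha$ or $|w_{0,k}|>1/\alpha$.\footnote{The threshold is printed as $\alpha$ in \cite{DMC}. The edge $1/\alpha$ of the attraction range is meant, as in \cite{Su} and \cite{MDC}.}

\section{Convergence Analysis}
We work under the six assumptions of \cite{DMC}, each stated in the form in which it is used there. All variables have finite second moments, and $n$ is large.
\begin{enumerate}
\item The input is white, with mean zero and variance $\sigma_x^2$. The noise is independent of it, with mean zero and variance $\sigma_v^2$.
\item (Independence assumption.) All we need from it is that ${\bf x}(n)v(n)$ is uncorrelated with ${\bf w}(n-1)$ and $g({\bf w}(n-1))$.
\item ${\bf P}(n)$ is replaced by $(1-\lambda)\big(E[{\bf x}(n){\bf x}^T(n)]\big)^{-1}=(1-\lambda)\sigma_x^{-2}\,{\bf I}$.
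\item For $k\in\zeroset$, the tap is in a Gaussian steady state: $w_k(n)$ has a Gaussian density, and $E[\sgn w_k(n)]$ has a limit. (This limit appears in the statement of \cite[Theorem 1]{DMC}. We assume nothing about its value.)
\item For $k\in\smallset\cup\largeset$, $\sgn w_k(n)=\sgn w_{0,k}$.
\item The first branch of $g$ applies to $w_k(n)$ for $k\in\zeroset\cup\smallset$, and the second for $k\in\largeset$.
\end{enumerate}
Assumptions 3--6 are idealizations. Here, as in \cite{DMC}, the theorems concern the model they define, and not its distance from the unapproximated algorithm. We also keep the stability condition $\lambda'<1$ imposed in the proof in \cite{DMC}, where
\begin{equation}\label{eq:constants}
\rho=\frac{\beta(1-\lambda)}{\sigma_x^2},\qquad \lambda'=\lambda+\rho\alpha^2 .
\end{equation}
It is equivalent to $\beta\alpha^2<\sigma_x^2$. (In \cite{DMC}, the same number $\lambda'$ is written as the square root of $\lambda^2+2\lambda\rho\alpha^2+\rho^2\alpha^4$.)

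\subsection{One Recursion for All Taps}
By \eqref{eq:gain}, ${\bf k}(n)={\bf P}(n){\bf x}(n)$ and ${\bf I}-{\bf k}(n){\bf x}^T(n)=\lambda{\bf P}(n){\bf P}^{-1}(n-1)$. Hence \eqref{eq:update} reads
\[
\tilde{\bf w}(n)={\bf P}(n)\big[\lambda{\bf P}^{-1}(n-1)\tilde{\bf w}(n-1)+\beta g({\bf w}(n-1))+{\bf x}(n)v(n)\big].
\]
Fix $k$. By assumption 3, the $k$th entry is
\begin{equation}\label{eq:tap}
\tilde w_k(n)=\lambda\tilde w_k(n-1)+\rho\,g(w_k(n-1))+z_n,
\end{equation}
where $z_n=(1-\lambda)\sigma_x^{-2}x(n-k)v(n)$. By assumptions 1 and 2, $z_n$ has mean zero and variance $q=(1-\lambda)^2\sigma_v^2/\sigma_x^2$, and it is uncorrelated with the other terms on the right.

Put $\mu=\rho/(1-\lambda')=\beta/(\sigma_x^2-\beta\alpha^2)$. Assumptions 5 and 6 give the column $g(w_k)$ of the following table, and the last three columns define $a$, $b$ and $\mu_k$:
\[
\renewcommand{\arraystretch}{1.25}
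\begin{array}{c|c|ccc}
 & g(w_k) & a & b & \mu_k\\ \hline
k\in\largeset & 0 & \lambda & 0 & 0\\
k\in\smallset & \alpha^2\tilde w_k+g(w_{0,k}) & \lambda' & 0 & \mu\,g(w_{0,k})\\
k\in\zeroset & \alpha^2\tilde w_k-\alpha\sgn\tilde w_k & \lambda' & \rho\alpha & 0
\end{array}
\]
Let $y_n=\tilde w_k(n)-\mu_k$. In the middle row this shift cancels the constant term of \eqref{eq:tap}, since $\lambda'\mu+\rho=\mu$. So in every row,
\begin{equation}\label{eq:scalar}
y_n=a\,y_{n-1}-b\sgn y_{n-1}+z_n,\qquad 0<a<1,\quad b\ge0 .
\end{equation}
To pass to limits we use the fact that, for real numbers $e_n$,
\begin{equation}\label{eq:fact}
|e_n|\le a|e_{n-1}|+o(1)\quad\Longrightarrow\quad e_n\to0 .
\end{equation}
Indeed, once the $o(1)$ term stays below $\varepsilon$, iteration gives $\limsup|e_n|\le\varepsilon/(1-a)$.

\subsection{Convergence of the Mean}
\begin{theorem}\label{thm:mean}
Under the assumptions above, $E[\tilde w_k(n)]\to\mu_k$ for every $k$. That is, the limit is $\beta g(w_{0,k})/(\sigma_x^2-\beta\alpha^2)$ for $k\in\smallset$, and zero otherwise.
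\end{theorem}
\begin{proof}
Let $m_n=E[y_n]$. Averaging \eqref{eq:scalar} gives $m_n=am_{n-1}-bE[\sgn y_{n-1}]$, so $m_n\to0$ if $b=0$. Otherwise $k\in\zeroset$ and $E[\sgn y_n]$ has a limit $\ell$, so $m_n\to m=-b\ell/(1-a)$ by \eqref{eq:fact}. A Gaussian variable is symmetric about its mean, which gives $m_nE[\sgn y_n]\ge0$. Therefore $(1-a)m^2=-b\,m\ell\le0$, and $m=0$.
\end{proof}

\section{Steady State Mean Square Deviation of the $l_0$-RLS}
The following is \cite[Theorem 2]{DMC}, with its constants abbreviated by means of $\rho$ and $\mu$.

\begin{theorem}\label{thm:msd}
Under the assumptions above, $E[\|\tilde{\bf w}(n)\|^2]$ converges to $D_L(\infty)+D_S(\infty)+D_0(\infty)$, where the limiting contributions of $\largeset$, $\smallset$ and $\zeroset$ are
\begin{align}
D_L(\infty)&=\frac{|\largeset|(1-\lambda)\sigma_v^2}{(1+\lambda)\sigma_x^2},\label{eq:dl}\\
D_S(\infty)&=\frac{|\smallset|(1-\lambda)^2\sigma_v^2}{(1-\lambda'^2)\sigma_x^2}+\frac{\beta'G_s}{1-\lambda'^2},\label{eq:ds}\\
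D_0(\infty)&=|\zeroset|\,\omega^2=-|\zeroset|(b_\omega\omega+c_\omega).\label{eq:d0}
\end{align}
Here $G_s=\sum_{k\in\smallset}g^2(w_{0,k})$, $\;\beta'=2\lambda\rho\mu+\rho^2+2\alpha^2\rho^2\mu$, $\;\omega=\big(-b_\omega+\sqrt{b_\omega^2-4c_\omega}\big)/2$, and
\[
b_\omega=\frac{4\alpha\rho\lambda'}{\sqrt{2\pi}\,(1-\lambda'^2)},\qquad
c_\omega=-\frac{(1-\lambda)^2}{1-\lambda'^2}\left(\frac{\alpha^2\beta^2}{\sigma_x^4}+\frac{\sigma_v^2}{\sigma_x^2}\right).
\]
\end{theorem}
\begin{proof}
Let $s_n=\sqrt{E[y_n^2]}$ and $\kappa=\sqrt{2/\pi}$. If $b\ne0$, then $y_n$ is Gaussian, so $y_n\ne0$ almost surely and $E|y_n-m_n|=\kappa\sqrt{E[(y_n-m_n)^2]}$. Deleting $m_n$ changes each side by at most $|m_n|$, which tends to zero by Theorem~\ref{thm:mean}. Thus $E|y_n|=\kappa s_n+o(1)$ whenever $b\neq0$. For every tap, squaring \eqref{eq:scalar} now gives
\begin{equation}\label{eq:square}
s_n^2=a^2s_{n-1}^2-2ab\,E|y_{n-1}|+b^2+q=F(s_{n-1})^2+o(1),
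\end{equation}
where
\[
F(s)=\sqrt{(as-\kappa b)^2+(1-\kappa^2)b^2+q}.
\]
This is the distance from $(as,0)$ to a point of the plane that does not depend on $s$, so $|F(s)-F(t)|\le a|s-t|$. The larger root $s_*$ of
\begin{equation}\label{eq:quadratic}
(1-a^2)s^2+2\kappa ab\,s=b^2+q
\end{equation}
is nonnegative and satisfies $F(s_*)=s_*$. Since $|\sqrt A-\sqrt B|\le\sqrt{|A-B|}$, \eqref{eq:square} gives $s_n=F(s_{n-1})+o(1)$, and hence
\[
|s_n-s_*|\le a|s_{n-1}-s_*|+o(1).
\]
By \eqref{eq:fact}, $s_n\to s_*$. Therefore
\begin{equation}\label{eq:limit}
E[\tilde w_k^2(n)]=s_n^2+2\mu_km_n+\mu_k^2\;\longrightarrow\; s_*^2+\mu_k^2 .
\end{equation}

It remains to read $a$, $b$ and $\mu_k$ from the table and sum over $k$. On $\largeset$, the limit \eqref{eq:limit} is $q/(1-\lambda^2)$, which gives \eqref{eq:dl}. On $\smallset$, it is $q/(1-\lambda'^2)+\mu^2g^2(w_{0,k})$. This gives \eqref{eq:ds}, because $\rho=(1-\lambda')\mu$ implies $\beta'=\rho^2+2\lambda'\rho\mu=(1-\lambda'^2)\mu^2$. On $\zeroset$, dividing \eqref{eq:quadratic} by $1-\lambda'^2$ turns it into $s^2+b_\omega s+c_\omega=0$, so $s_*=\omega$ and \eqref{eq:d0} follows.
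\end{proof}

The next two remarks concern assumption 4 and are not used above.

\begin{remark}
For small $\beta$, the limit in assumption 4 exists automatically. Suppose $0<\alpha\beta\le\sigma_x\sigma_v$, which means $0<b\le\sqrt q$ on $\zeroset$. By \eqref{eq:scalar}, the Gaussian variable $y_n$ has variance at least $q$, so $E[\sgn y_n]=c_nm_n$ with $0\le c_n\le\kappa/\sqrt q$. Then $|m_{n+1}|=|a-bc_n|\,|m_n|\le\max(a,\kappa)|m_n|$, and both $m_n$ and $E[\sgn y_n]$ tend to zero.
\end{remark}

\begin{remark}
One may instead understand a Gaussian steady state to mean that $y_n$ converges in distribution, together with its second moment, to a variable $Y$ with a Gaussian density. The proofs still apply. In that case $m\ell=E[Y]\,E[\sgn Y]\ge0$, so again $m=0$. Then $E|y_n|=\kappa s_n+o(1)$ and $\Pr(y_n=0)\to0$, so the two ends of \eqref{eq:square} still agree. The same holds for any density symmetric about its mean, with $\kappa=E|Y|/\sqrt{E[Y^2]}$ in \eqref{eq:quadratic}. Among such laws, the Gaussian assumption affects the MSD only through the number $\kappa$.
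\end{remark}

\end{document}
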